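# Approximation with one solution of multiobjective metric matching: the asymptotically optimal ratios

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $k$ metrics on the same $n$ points, $n$ even, we ask what fraction of the $k$ maximum matching weights a single perfect matching can always achieve. We determine the answer for every $k\ge2$, up to an additive term that tends to $0$ as $n$ grows. It is $2/3$ for $k=2$, $5/9$ for $k=3$, $1/2$ for $4\le k<n/2$, $1/3$ for $n/2\le k\le n-2$, and $0$ for $k\ge n-1$. Matchings with these asymptotic ratios can be found in polynomial time for $k\le3$, and in expected polynomial time otherwise.

## 1 Introduction

The smallest approximation of a Pareto set consists of one solution. For a maximization problem, this solution must reach a given fraction of the optimum on every objective at once. Whether it exists is a structural question, which is nontrivial even when each objective is easy to optimize.

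Bazgan, Gourvès and Monnot [2] studied this question for Biobjective MAX MATCHING. They observed that no positive ratio is possible for arbitrary weights, and obtained the ratio $1/6$ when both objectives satisfy the triangle inequality. Their construction superposes two optimal matchings and shortcuts paths of length two. On the other hand, a uniformly random perfect matching achieves half of the optimum of any metric in expectation [1]. This suggests two questions. For how many metrics can a well chosen matching beat the factor $1/2$? And how many metrics can one matching serve at all?

In this paper we answer both questions for large instances. Let $\rho(k,n)$ be the best ratio that one matching can guarantee for $k$ metrics on $n$ points, $n$ even. We prove that, up to an additive $o(1)$ which is uniform in $k$, it takes the following values as $n\to\infty$.

| objectives | $k=2$ | $k=3$ | $4\le k<n/2$ | $n/2\le k\le n-2$ | $k\ge n-1$ |
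|---|---|---|---|---|---|
| ratio $c(k,n)$ | $2/3$ | $5/9$ | $1/2$ | $1/3$ | $0$ |

Thus the factor $1/2$ can be beaten by a constant for three metrics but not for four. After the fourth metric, further objectives cost asymptotically nothing until there are exactly $n/2$ of them. No assumption is made on the range of the weights. Some assumption on $n$ is necessary: giving the edges of the three perfect matchings of $K_4$ the weights $(2,1)$, $(1,2)$ and $(1,1)$ shows that $\rho(2,4)\le1/2$.

The closest earlier work is by Gourvès, Monnot, Pascual and Vanderpooten [8]. For two metrics they improved $1/6$ to $1/3$ on all instances, proved $1/2$ on at most six vertices, and gave computer-aided evidence for $2/5$. They conjectured that $1/2$ is always attainable. Our bound $2/3-o(1)$, which also holds for odd $n$, proves and exceeds this conjecture on all sufficiently large instances. We do not settle it for the remaining sizes. We know of no earlier constant guarantee for three or more metrics.

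Among related results, a single tour has ratio $5/12-\varepsilon$ for Biobjective metric MAX TSP [3]. For fixed $k$, the Pareto set of MAX MATCHING admits a randomized approximation scheme [11]. That scheme finds a nearly best compromise in a given instance, but does not say how good the compromise is.

The paper is organized as follows. Section 2 gives definitions and basic inequalities. Section 3 treats two and three objectives, and Section 4 treats up to $n-2$ objectives. Section 5 gives the matching upper bounds, and Section 6 concludes.

## 2 Preliminaries on multiobjective metric matching

Let $(V,E)$ be the complete graph on $n$ vertices, where $n$ is even unless stated otherwise. A *metric* is a function $w:E\to\mathbb R_{\ge0}$ satisfying the triangle inequality. Zero weights are allowed, and we put $w(vv)=0$. Functions are extended additively to sets and linearly to vectors.

An instance of $k$-objective metric MAX MATCHING consists of metrics $w_1,\dots,w_k$. Let $opt_i$ be the maximum $w_i$-weight of a matching. Every matching extends to a perfect one without losing weight. A matching $M$ is *$\rho$-approximate* if $w_i(M)\ge\rho\, opt_i$ for all $i$. Equivalently, $\{M\}$ is a $\rho$-approximate Pareto set.

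We let $\rho(k,n)$ be the largest $\rho$ such that every instance has a $\rho$-approximate matching. It is nonincreasing in $k$. Identically zero metrics may be discarded, and weights are rational in algorithmic statements.

A *fractional matching* is a convex combination of incidence vectors of matchings. By Edmonds' theorem [6], $y\in\mathbb R^E_{\ge0}$ is a fractional matching if and only if the edges at each vertex have total value at most $1$, and the edges inside each odd set $S$ have total value at most $(|S|-1)/2$. A convex decomposition of a rational fractional matching can be computed in polynomial time [10].

For a metric $w$ we define
$$r(v)=\frac1n\sum_{z\in V}w(vz),\qquad R=r(V),\qquad s(uv)=r(u)+r(v)-w(uv).$$
We call $s$ the *slack*. The corresponding quantities for $w_i$ are written $r_i,R_i,s_i$.

**Lemma 1** *For every metric:*

*(i) $0\le s(uv)\le2\min\{r(u),r(v)\}$ for every edge $uv$;*

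*(ii) $w(M)=R-s(M)$ for every perfect matching $M$;*

*(iii) $r(v)\ge opt/n$ for every vertex $v$;*

*(iv) $s(E)=(n-2)R/2$ and $R\le2\,opt$.*

**Proof:** Averaging the triangle inequalities on $u,v,z$ over $z$ gives $|r(u)-r(v)|\le w(uv)\le r(u)+r(v)$, which is (i). Item (ii) follows from the definition. For (iii), sum $w(pq)\le w(vp)+w(vq)$ over the edges $pq$ of an optimal matching.

Finally, $w(E)=nR/2$, so $s(E)=(n-1)R-nR/2$. A uniformly random perfect matching has expected weight $w(E)/(n-1)\ge R/2$. $\square$

The averaging arguments in (iii) and (iv) are those used for random matchings in [1].

## 3 Approximation with one solution for two and three objectives

In this section we show that a good fractional matching suffices, and we construct one from products of optimal matchings.

**Property 1** *For every instance with $k$ objectives, one can compute in polynomial time a fractional matching $y$ with $w_i(y)\ge\alpha\, opt_i$ for all $i$.*

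The rounding below merges matchings along alternating paths, as is done for budgeted matchings [5, 9]. Merging discards a few edges, which could carry all the weight of an objective. We avoid this loss by controlling the slack instead of the weight.

**Theorem 1** *Let $k$ be fixed. If Property 1 holds, then an $(\alpha-O(n^{-1/2}))$-approximate perfect matching can be computed in polynomial time.*

**Proof:** We may assume that $n$ is large. Decompose $y$ into matchings and extend each to a perfect matching. By Carathéodory's theorem, applied to their objective vectors, we may assume that $y$ is a convex combination of at most $k+1$ perfect matchings. Then $w_i(y)=R_i-s_i(y)$.

Given matchings $A,B$ and $\lambda\in[0,1]$, we first construct a matching $C$ such that
$$s_i(C)\le\lambda s_i(A)+(1-\lambda)s_i(B)\ \text{ for all }i,\qquad |C|\ge\lambda|A|+(1-\lambda)|B|-O(\sqrt n).\tag{1}$$
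The graph $A\cup B$ has maximum degree at most two. Delete $O(\sqrt n)$ edges so that each remaining component $K_j$ has at most $\sqrt n$ edges. Let $A',B'$ be what remains of $A,B$. Consider variables $z_j\in[0,1]$ and the $k+1$ equations
$$\sum_j\big(z_j\,g(A'\cap K_j)+(1-z_j)\,g(B'\cap K_j)\big)=\lambda g(A')+(1-\lambda)g(B'),$$
where $g$ is one of $s_1,\dots,s_k$ or the cardinality. The system is satisfied by $z_j=\lambda$, so it has an extreme solution with at most $k+1$ fractional coordinates.

In $K_j$, let $C$ take the edges of $A'$ if $z_j=1$, those of $B'$ if $z_j=0$, and no edge otherwise. Slacks are nonnegative, and the omitted components have $O(\sqrt n)$ edges in total. Hence (1) holds.

At most $k$ such merges give a matching $C$ with $s_i(C)\le s_i(y)$ for all $i$, leaving $O(\sqrt n)$ vertices uncovered.

Call a vertex $v$ *light* if $r_i(v)\le4kR_i/n$ for all $i$. At most $n/4$ vertices are not light, so at least $n/4-O(\sqrt n)$ edges of $C$ have two light ends. Split the uncovered vertices into pairs. For each pair $u,u'$, take a different edge $pq\in C$ with two light ends, and replace it by $up$ and $u'q$. By Lemma 1(i), each replacement increases $s_i$ by at most $16kR_i/n$.

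The resulting perfect matching $M$ satisfies
$$w_i(M)=R_i-s_i(M)\ge w_i(y)-O(n^{-1/2})R_i,$$
and $R_i\le2\,opt_i$. $\square$

We identify a perfect matching with the fixed-point-free involution that maps each vertex to its partner. Permutations are composed from right to left. For a permutation $\pi$ of $V$, define $y_\pi\in\mathbb R^E$ by adding $1/2$ on the edge $\{v,\pi v\}$ for each $v$ with $\pi v\ne v$. For any metric $w$, write
$$\|\pi\|=w(y_\pi)=\tfrac12\sum_v w(v,\pi v).$$
Symmetry and the triangle inequality give
$$\|\pi^{-1}\|=\|\pi\|,\qquad\|\pi\sigma\|\le\|\pi\|+\|\sigma\|.\tag{2}$$
If $\pi$ is a perfect matching, then $\|\pi\|$ is its weight.

Each $y_\pi$ satisfies the degree constraints. Its total value inside a set $S$ is $(|S|-\varphi(\pi))/2$, where
$$\varphi(\pi)=\big|\{v\in S:\ \pi v\notin S\text{ or }\pi v=v\}\big|.$$
So a convex combination $\sum\lambda_\pi y_\pi$ is a fractional matching provided that $\sum\lambda_\pi\varphi(\pi)\ge1$ for every odd set $S$.

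**Lemma 2** *Let $S$ be odd and let $a,b$ be perfect matchings. Then $\varphi(a)$ and $\varphi(b)$ are odd. If one of them equals $1$, then $\varphi(ab)\ge1$.*

**Proof:** The vertices of $S$ matched inside $S$ come in pairs, which gives the parity. The second claim is clear if $abS\ne S$. Otherwise $aS=bS$, so $S\setminus aS=S\setminus bS$ consists of one vertex $x$. Then $\{ax\}=aS\setminus S=bS\setminus S=\{bx\}$, and $ab$ fixes $x$. $\square$

### 3.1 Two objectives

The product $ab$ performs the shortcut of [2] on all alternating paths of length two at once.

**Lemma 3** *Property 1 holds for $k=2$ with $\alpha=2/3$.*

**Proof:** Let $a,b$ be optimal perfect matchings for $w_1,w_2$, and let $y=(y_a+y_b+y_{ab})/3$. Lemma 2 gives $\varphi(a)+\varphi(b)+\varphi(ab)\ge3$ for every odd set, so $y$ is a fractional matching.

In either metric, (2) gives $\|b\|+\|ab\|\ge\|a\|$ and $\|a\|+\|ab\|\ge\|b\|$. Hence $3w_i(y)\ge2\,opt_i$ for $i=1,2$. $\square$

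### 3.2 Three objectives

**Lemma 4** *Property 1 holds for $k=3$ with $\alpha=5/9$.*

**Proof:** Let $a,b,c$ be optimal perfect matchings for the three metrics, and define
$$18\,y=3(y_a+y_b+y_c)+2(y_{ab}+y_{bc}+y_{ca})+(y_{abc}+y_{bca}+y_{cab}).$$
This expression is invariant under cyclic shifts of $(a,b,c)$.

We first bound the weights. We have
$$b=a\cdot ab=bc\cdot c=a\cdot abc\cdot c=bca\cdot(ca)^{-1}=(ca)^{-1}\cdot cab.$$
Thus (2) gives, for any metric $w$,
$$\begin{aligned}18\,w(y)={}&3\|b\|+2(\|a\|+\|ab\|)+2(\|bc\|+\|c\|)+(\|a\|+\|abc\|+\|c\|)\\&+(\|bca\|+\|ca\|)+(\|ca\|+\|cab\|)\ \ge\ 10\|b\|.\end{aligned}$$
By cyclic symmetry, $w_i(y)\ge\frac59opt_i$ for all three objectives.

It remains to prove, for every odd set $S$, that
$$3\big(\varphi(a)+\varphi(b)+\varphi(c)\big)+2\big(\varphi(ab)+\varphi(bc)+\varphi(ca)\big)+\big(\varphi(abc)+\varphi(bca)+\varphi(cab)\big)\ge18.$$
If at least two of $\varphi(a),\varphi(b),\varphi(c)$ exceed $1$, the first term is at least $21$. Otherwise the second term is at least $6$ by Lemma 2. If exactly one exceeds $1$, the first term is at least $15$ and we are done.

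So assume that $\varphi(a)=\varphi(b)=\varphi(c)=1$. It suffices to show that
$$\varphi(abc)+\varphi(bca)+\varphi(cab)\ge3.\tag{3}$$
Let $x_a,x_b,x_c$ be the vertices of $S$ for which $ax_a,bx_b,cx_c$ lie outside $S$.

*Case 1: $ax_a=bx_b=cx_c=u$.* The set $S\cup\{u\}$ is invariant under $a,b,c$. Hence, for each product $\pi$, the number $\varphi(\pi)$ counts the fixed points of $\pi$ in $S$, plus one if $\pi u\ne u$.

If $abc$ fixes $u$, then $cab$ fixes $cu\in S$. The cyclic shifts of this statement also hold. So each of the three products either moves $u$ or supplies a fixed point in $S$ to the next product in a cyclic order. This proves (3).

*Case 2: $ax_a,bx_b,cx_c$ are not all equal.* We show that $\varphi(abc)\ge1$, and (3) follows by symmetry. We may assume that $abcS=S$, that is, $bcS=aS$. Writing $[v]$ for the indicator vector of $v$, we have
$$\mathbf 1_{aS}=\mathbf 1_S-[x_a]+[ax_a],\qquad \mathbf 1_{bcS}=\mathbf 1_S-[x_b]+[bx_b]-[bx_c]+[bcx_c].$$
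Therefore $\{bx_b,\,bcx_c,\,x_a\}=\{x_b,\,bx_c,\,ax_a\}$ as multisets. Since $ax_a\ne x_a$, the vertex $ax_a$ is $bx_b$ or $bcx_c$.

If $ax_a=bx_b$, then $\{bcx_c,x_a\}=\{x_b,bx_c\}$. As $bcx_c\ne bx_c$, we get $bcx_c=x_b$. This means $cx_c=bx_b=ax_a$, which is excluded.

Thus $ax_a=bcx_c$ and $\{bx_b,x_a\}=\{x_b,bx_c\}$. As $bx_b\ne x_b$, we get $x_a=x_b=x_c$. Then $abc$ fixes $x_a\in S$. $\square$

**Corollary 1** *Metric MAX MATCHING admits a polynomial time $(\frac23-O(n^{-1/2}))$-approximate Pareto set with one solution for two objectives, and a $(\frac59-O(n^{-1/2}))$-approximate one for three objectives. Both statements also hold for odd $n$.*

**Proof:** For even $n$, combine Theorem 1 with Lemmas 3 and 4.

For odd $n$, add a vertex $o$ with $w_i(ov)=r_i(v)$. This gives metrics by Lemma 1(i), which does not use parity, and no optimum decreases. Apply the even case, and let $ou$ be the edge covering $o$. For large $n$, the matching has an edge $pq$ whose ends are light in the original instance. Replacing $ou$ and $pq$ by $up$ loses at most $2r_i(p)+r_i(q)=O(R_i/n)$.

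We still have $R_i\le2\,opt_i$, because a uniformly random matching with $(n-1)/2$ edges has expected weight $R_i/2$. $\square$

## 4 Approximation with one solution for up to $n-2$ objectives

A random matching can be poor when a metric is concentrated on a few vertices. As in the work of Bhangale, Kopparty and Sachdeva on simultaneous constraint satisfaction [4], we treat influential vertices separately. Here the main obstruction turns out to be very small. Each metric forbids at most one triangle if we aim at the ratio $1/2$, and at most one edge if we aim at $1/3$.

Throughout this section, $t\in\{2,3\}$ and
$$(t-1)k\le n-2.\tag{4}$$
Thus $t=3$ covers $k<n/2$, and $t=2$ covers $k\le n-2$. All implied constants are absolute.

Let $h=\lceil n^{1/5}\rceil$, and let $H_i$ consist of $h$ vertices with the largest values of $r_i$. An edge is *$i$-heavy* if both its ends lie in $H_i$. Let $s_i'$ be zero on the $i$-heavy edges and equal to $s_i$ elsewhere. By Lemma 1(i),
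$$s_i'(e)\le2R_i/h\quad\text{for every edge }e.\tag{5}$$
Put
$$T_i=\{v\in H_i:\ r_i(v)>r_i(H_i)/(t+1)\}.$$
Then $|T_i|\le t$, and we call objective $i$ *full* if $|T_i|=t$. Let $F$ be the graph of the edges contained in some $T_i$. We look for a perfect matching $M$ with the following property, for a small $\varepsilon>0$.

**Property 2** *(a) $M$ has no edge in $F$. (b) If $i$ is not full, then $M$ has at most one $i$-heavy edge. (c) $s_i'(M)\le(\frac12+\varepsilon)R_i$ for all $i$.*

**Theorem 2** *A perfect matching with Property 2 is $(\frac12-2\varepsilon-\frac hn)$-approximate if $t=3$, and $(\frac13-2\varepsilon-\frac hn)$-approximate if $t=2$.*

**Proof:** Fix an objective and omit its index. By (a), every heavy edge of $M$ has an end $v\in H\setminus T$, and its slack is at most $2r(v)$. If the objective is full, then $r(H\setminus T)\le r(H)/(t+1)$. If it is not full, there is at most one heavy edge, and $r(v)\le r(H)/(t+1)$.

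In both cases the heavy edges of $M$ have total slack at most $2r(H)/(t+1)$. Hence
$$w(M)\ge\frac R2-\frac{2\,r(H)}{t+1}-\varepsilon R.$$
Applying Lemma 1(iii) to the vertices outside $H$ gives $r(H)\le R-(1-h/n)\,opt$. We obtain
$$w(M)\ge\tfrac12(1-\tfrac hn)\,opt-\varepsilon R\quad(t=3),\qquad w(M)\ge\tfrac23(1-\tfrac hn)\,opt-\tfrac R6-\varepsilon R\quad(t=2).$$
The result follows from $R\le2\,opt$. $\square$

**Lemma 5** *For all sufficiently large even $n$, under (4), a perfect matching satisfying Property 2 with $\varepsilon=O(n^{-1/20})$ exists and can be found in expected polynomial time.*

**Proof:** Degrees refer to $F$. Let $x$ have maximum degree, and let $A$ be the set of its non-neighbours in $V\setminus\{x\}$. Let $k'$ be the number of objectives that are not full. Then $\deg x\le(t-1)k-k'\le n-2-k'$, so
$$|A|\ge k'+1.\tag{6}$$
Choose $x'\in A$ uniformly. Then choose a perfect matching $M'$ of $V'=V\setminus\{x,x'\}$ uniformly, and put $M=M'\cup\{xx'\}$. Given $x'$, any $j\le n/2-1$ distinct edges all belong to $M'$ with probability at most
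$$\frac1{(n-3)(n-5)\cdots(n-2j-1)}.\tag{7}$$

*Condition (a) holds with probability at least $\exp(-7)$.* Fix $x'$, and take distinct $u,v\in V'$. Each $T_i$ contains at most $t-1$ edges with exactly one end in $\{x,u,v\}$. Hence
$$\deg x+\deg u+\deg v\le(t-1)k+6\le n+4,$$
and so $\deg u+\deg v\le2(n+4)/3$.

We now use a standard switching argument. Let $F'\subset F$ and $uv\in F\setminus F'$, with $u,v\in V'$. Consider a perfect matching of $V'$ that avoids $F'$ and contains $uv$. Its other edges give $n-4$ ordered pairs $(p,q)$. For large $n$, at least $n-4-\deg u-\deg v\ge n/4$ of these pairs satisfy $up,vq\notin F$.

For each such pair, replacing $uv,pq$ by $up,vq$ gives a perfect matching that avoids $F'\cup\{uv\}$. The new matching determines both $(p,q)$ and the old matching. Thus at most a fraction $4/n$ of the perfect matchings avoiding $F'$ contain $uv$.

By (4), $|F|\le\binom t2k\le3n/2$. Forbidding the edges of $F$ one at a time, we find that $M'$ avoids $F$ with probability at least $(1-4/n)^{3n/2}\ge\exp(-7)$. Also $xx'\notin F$ by construction.

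*Condition (b) fails with probability $o(1)$.* Let $i$ be an objective that is not full. If $M$ has two $i$-heavy edges, then either $M'$ has two, or $x'\in H_i$ and $M'$ has one. By (7), this has probability at most
$$\frac{h^4}{(n-5)^2}+\frac h{|A|}\cdot\frac{h^2}{n-3}.$$
By (6), the sum over the $k'$ such objectives is $O(h^4/n)=o(1)$.

*Condition (c) fails with probability $o(1)$.* Fix $x'$ and $i$. Put
$$m=\lceil n^{1/10}\rceil,\qquad\gamma=\frac1{n-2m-1},\qquad\mu=\gamma\, s_i'(E),\qquad\beta=\frac{2R_i}h.$$
By (7),
$$\mathbb E\big[s_i'(M')^m\big]\le\sum_{(e_1,\dots,e_m)\in E^m}\gamma^{|\{e_1,\dots,e_m\}|}\prod_{j=1}^m s_i'(e_j)\le(\mu+m\beta)^m.$$
For the last inequality, sum successively over $e_m,e_{m-1},\dots,e_1$. At each step, the edges not occurring earlier in the sequence contribute at most $\mu$. By (5), those occurring earlier contribute at most $m\beta$.

Let $\eta=n^{-1/20}$. By Markov's inequality, except with probability $(1+\eta)^{-m}=o(1/n)$, we have
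$$s_i'(M)\le(1+\eta)(\mu+m\beta)+\beta\le\big(\tfrac12+O(\eta)\big)R_i.$$
Here we used $s_i'(E)\le(n-2)R_i/2$ and $m\beta=O(n^{-1/10})R_i$. A union bound covers all $k<n$ objectives.

The three conditions therefore hold together with probability at least $\exp(-7)-o(1)$. They can be checked in polynomial time, so we repeat the experiment until they hold. $\square$

**Corollary 2** *For even $n$, metric MAX MATCHING admits a $(\frac12-O(n^{-1/20}))$-approximate Pareto set with one solution if $k<n/2$, and a $(\frac13-O(n^{-1/20}))$-approximate one if $k\le n-2$. Both can be found in expected polynomial time.*

**Proof:** Apply Theorem 2 and Lemma 5 with $t=3$ and $t=2$. $\square$

## 5 Upper bounds for approximation with one solution

We now show that all these ratios are asymptotically best possible.

### 5.1 Two, three and four objectives

We construct metrics in which the optimal edges have weight $2$, while no edge has a large average weight over the $k$ objectives. Shortening an edge in one metric forces other edges to be longer in that metric. We compensate by shortening those edges in the other metrics, and repeat. The following property says that this process dies out when each edge is allowed an excess of $\tau$.

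**Property 3** *There are numbers $d_1,d_2,\ldots\in[0,\frac13]$, only finitely many of them nonzero, such that*
$$1-(k-1)d_1\le\tau\qquad\text{and}\qquad2d_\ell-(k-2)d_{\ell+1}\le\tau\quad\text{for all }\ell\ge1.$$

**Theorem 3** *If fixed $k\ge2$ and $\tau\ge0$ satisfy Property 3, then $\rho(k,n)\le\frac12+\frac\tau{2k}+o(1)$.*

**Proof:** Choose $L\ge1$ with $d_\ell=0$ for $\ell>L$. There are finite $k$-regular graphs of arbitrarily large girth [7]. Taking a bipartite double cover gives a $k$-regular bipartite graph of girth greater than $2L+8$. By König's theorem, its edges split into $k$ perfect matchings.

Let $G$ be a graph on $V$ consisting of disjoint copies of this graph and $O(1)$ isolated vertices. Let $M_1,\dots,M_k$ be the resulting colour classes. Every path of $G$ with at most $L+4$ edges is the unique shortest path between its ends.

Define $w_i$ as follows. The edges of $M_i$ have weight $2$. Suppose that two distinct edges $pp',qq'\in M_i$ are at distance $\ell\le L$ in $G$. Their closest pair of ends is unique, say $p,q$. Put
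$$w_i(pq)=w_i(p'q')=1-d_\ell,\qquad w_i(pq')=w_i(p'q)=1+d_\ell.$$
All remaining pairs have weight $1$.

This is a metric. In a triangle with no edge of $M_i$, all weights lie in $[2/3,4/3]$. In a triangle with an edge of $M_i$, the other two weights sum to exactly $2$.

We claim that $\sum_iw_i(uv)\le k+\tau$ for all $u\ne v$. Let $\ell$ be the distance between $u$ and $v$ in $G$. If $\ell>L+2$, all the weights equal $1$. Otherwise let $P$ be the shortest path from $u$ to $v$. When $uv\notin M_i$, the shortest path between the $M_i$-edges at $u$ and $v$ is obtained from $P$ by removing any end edge of colour $i$. There are three cases.

- If $\ell=1$, the sum is $2+(k-1)(1-d_1)\le k+\tau$.
- If $\ell\ge2$ and the end edges of $P$ have different colours, the sum is $2(1+d_{\ell-1})+(k-2)(1-d_\ell)\le k+\tau$.
- If $\ell\ge2$ and they have the same colour, then $\ell\ge3$, and the sum is $(1-d_{\ell-2})+(k-1)(1-d_\ell)\le k$.

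Consequently, every matching has weight at most $(k+\tau)n/(2k)$ on some objective. On the other hand, $opt_i\ge w_i(M_i)=n-O(1)$ for all $i$. $\square$

**Corollary 3** *As $n\to\infty$, we have $\rho(2,n)\le\frac23+o(1)$, $\rho(3,n)\le\frac59+o(1)$ and $\rho(4,n)\le\frac12+o(1)$.*

**Proof:** For any $\eta>0$, take the following values.

| $k$ | $d_\ell$ | $\tau$ |
|---|---|---|
| $2$ | $\frac13$ for $\ell=1$, and $0$ otherwise | $\frac23$ |
| $3$ | $\max\{0,\ \frac13-(2^{\ell-1}-1)\eta\}$ | $\frac13+\eta$ |
| $4$ | $\max\{0,\ \frac13-(\ell-1)\eta\}$ | $2\eta$ |

In each row $d_1=1/3$, which gives the first inequality of Property 3. The second is immediate for $k=2$. It follows from $d_{\ell+1}\ge2d_\ell-\frac13-\eta$ for $k=3$, and from $d_{\ell+1}\ge d_\ell-\eta$ for $k=4$. Apply Theorem 3 and let $\eta\to0$. $\square$

### 5.2 A linear number of objectives

**Proposition 1** *For even $n\ge6$, we have $\rho(n/2,n)\le1/3$ and $\rho(n-1,n)=0$.*

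**Proof:** For $T\subset V$ with $|T|\le3$, let $w_T(uv)=1$ if exactly one of $u,v$ lies in $T$, and let $w_T(uv)=0$ otherwise. This is a metric with optimum $|T|$. Fix a vertex $x$.

Cover $V\setminus\{x\}$ by $n/2$ pairs $\{u,v\}$, and take the metrics $w_{\{x,u,v\}}$. A perfect matching has weight $1$ for any of these triples that contains the partner of $x$. This proves the first bound.

For the second, take the $n-1$ metrics $w_{\{x,v\}}$ with $v\ne x$. A perfect matching containing $xv$ has weight $0$ for $w_{\{x,v\}}$. $\square$

**Theorem 4** *Let $c(k,n)$ be the value in the table of Section 1. Then $\sup_{k\ge2}|\rho(k,n)-c(k,n)|\to0$ as $n\to\infty$ through even integers.*

**Proof:** The lower bounds are Corollaries 1 and 2. The upper bounds follow from Corollary 3 and Proposition 1, since $\rho(k,n)$ is nonincreasing in $k$. $\square$

## 6 Conclusion

We have determined the asymptotically optimal ratio of a single matching for any number of metrics on an even number of points. For two and three metrics it is reached by rounding a combination of short products of optimal matchings. From four metrics on, it is reached by a random matching that avoids a few edges per objective.

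Several questions remain open. The conjecture of [8] is now reduced to finitely many values of $n$, but our proof does not cover them. For odd $n$, the thresholds with linearly many objectives may differ, since one also chooses the uncovered vertex. It would also be interesting to find the optimal ratios with a fixed number $p\ge2$ of matchings, and to decide whether $2/3$ and $5/9$ can be reached asymptotically by a single tour in metric MAX TSP.
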